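\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\title{Rigidity of Posterior Matching for the Gaussian\\ Multiple Access Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Posterior matching achieves the capacity of a wide class of point-to-point channels with feedback, and Truong extended it to the real Gaussian multiple access channel by modulating the senders with a Hadamard matrix. We prove converses to this construction that do not assume linear encoders. Each sender holds one real message point, and we ask two questions about a boundary point $(R_1,\dots,R_M)$ of the feedback capacity region. Is it achieved by posterior matching with arbitrary history-dependent input laws, that is, by encoders monotone in the message point? Is there any code at all whose mean-square errors are $O(e^{-2tR_m})$ at every time $t$, under a power constraint on every prefix? For $M$ senders with equal powers, at the sum capacity, each answer is yes if and only if a Hadamard matrix of order $M$ exists. Moreover, every code that succeeds is asymptotically Gaussian posterior matching with Hadamard signs. Hence posterior matching is strictly suboptimal for three equal senders at every power, and the Hadamard conjecture is equivalent to an estimation problem that places no structural restriction on the code. For two senders with arbitrary powers, on the Pareto boundary of Ozarow's region without its two end points, each answer is yes only at the sum-capacity point. We also prove that the eigenvalue recursion of the Hadamard scheme converges without forcing.
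\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a memoryless point-to-point channel unchanged \cite{Sh}, but it allows very simple codes. In the schemes of Elias \cite{El}, Horstein \cite{Ho}, and Schalkwijk and Kailath \cite{SK}, the message is one real number, and each channel use refines the receiver's estimate of it. On a multiple access channel (MAC), feedback can also enlarge the capacity region \cite{GW}. Ozarow \cite{Oz} found this region for two Gaussian senders. Kramer \cite{Kr} extended Ozarow's code to $M$ senders by using complex message points and Fourier modulation, and noted a Hadamard variant. For equal powers, Kramer's sum rate was shown to be optimal among linear-feedback codes by Ardestanizadeh, Wigger, Kim and Javidi \cite{AWKJ}, and among all codes by Sula, Gastpar and Kramer \cite{SGK}.

Shayevitz and Feder \cite{SF} identified posterior matching as the principle behind the point-to-point schemes. Truong \cite{Tr} carried it to the real Gaussian MAC. In his scheme each sender matches the marginal posterior of its own message point to a Gaussian law and multiplies the result by a sign. For two senders this gives Ozarow's sum-capacity point. For $M$ equal senders, with signs taken from a Hadamard matrix, it gives Kramer's sum rate. The same modulation was later used for broadcast and interference channels \cite{TY1,TY2}. However, Hadamard matrices can exist only when $M$ is $1$, $2$ or a multiple of $4$. This leaves open whether posterior matching is an optimal principle for several senders, or whether it works only in special cases. Non-Gaussian input laws, or powers and signs that adapt to the feedback, might reach the remaining values of $M$ and the rest of Ozarow's boundary.

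We show that they do not. We allow every input law and every dependence on the past outputs, so that the only remaining requirement is monotonicity in the message point. For equal powers, such schemes reach the sum capacity exactly when a Hadamard matrix of order $M$ exists (Theorem III). For two senders with arbitrary powers, they reach only the sum-capacity point of the Pareto boundary, if we leave aside its two end points (Theorem II).

We also prove both statements for \emph{arbitrary} encoders, provided that the code has the characteristic property of the Elias and Schalkwijk--Kailath schemes: with the power constrained on every prefix, the mean-square error is $O(e^{-2tR_m})$ at all times $t$. At the symmetric sum capacity, this property forces the code to be asymptotically the scheme of \cite{Tr}, including its Hadamard signs. The capacity itself does not depend on Hadamard matrices, since Kramer's code with planar message points achieves it for every $M$.

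The proof has three steps. We first bound the rates by correlation inequalities whose near-equality cases can be read off. For equal powers this gives a short proof of the converse in \cite{SGK}, whose method does not identify all maximizers. We then show that near-equality, together with either monotonicity or optimal error decay, forces the linear posterior matching recursion. Finally, we determine which signs are compatible with that recursion. The closest earlier necessity result that we know is due to Xu \cite{Xu}, who shows that posterior matching is essentially necessary for simultaneously maximizing information and minimizing distortion on certain discrete point-to-point channels. Maximal correlation, which enters our second step, was used in \cite{AWKJ} to show that linear codes are greedily optimal.

Section II gives the model and definitions. Section III proves the correlation inequalities, and Section IV the rigidity theorem for one sender. Section V treats the two-user and the symmetric channel. Section VI concludes.

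\section{Channel Model and Preliminaries}

\subsection{Mathematical notations}

Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $h_0=\frac12\log(2\pi e)$. If $\xi$ has a density conditionally on a $\sigma$-field $\cH$, put
\[
\Gamma(\xi|\cH)=\Phi^{-1}\big(F_{\xi|\cH}(\xi)\big).
\]
This variable is standard normal and independent of $\cH$. It is unchanged if $\xi$ is replaced by a strictly increasing function of $\xi$, which may depend on $\cH$.

{\bf Lemma I:} If $E\xi^2$ and $h(\xi|\cH)$ are finite, then $E[\xi\,\Gamma(\xi|\cH)]\ge e^{h(\xi|\cH)-h_0}$.
\begin{IEEEproof}
Talagrand's inequality \cite{Ta} states that the monotone coupling of a law $\mu$ with $\mathcal N(0,1)$ has mean-square distance at most $2D(\mu\|\mathcal N(0,1))$. Apply it to the conditional law of $s\xi$, $s>0$, and average:
\[
E\big(s\xi-\Gamma(\xi|\cH)\big)^2\le s^2E\xi^2-1-2\big(h(\xi|\cH)+\log s-h_0\big).
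\]
Expand the square and take $s=e^{h_0-h(\xi|\cH)}$.
\end{IEEEproof}

We also use the following consequence of data processing, valid for any event $A$:
\begin{equation}\label{dp}
\mathbb P(A)\log\frac1{\mathbb Q(A)}\le D(\mathbb P\|\mathbb Q)+\log2 .
\end{equation}

We consider sequences of schemes whose lengths $n$ tend to infinity, and we suppress the dependence on $n$. For a process $A_1,\dots,A_n$, write
\[
\av A=\frac1n\sum_{t=1}^nE A_t,\qquad \|A\|=\av{|A|^2}^{1/2},\qquad
A_t\approx B_t\iff\|A-B\|\to0 .
\]
Thus $\av\cdot$ is the expectation when the time $t$ is also drawn uniformly at random. Probabilities and convergence in probability refer to this experiment.

A Hadamard matrix of order $M$ is an $M\times M$ matrix with entries $\pm1$ and orthogonal columns. The Hadamard conjecture asserts that one exists whenever $4$ divides $M$; see \cite{EKLO} for its status.

\subsection{Gaussian multiple access channel with feedback}

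Sender $m\in\{1,\dots,M\}$ holds a message point $\Theta_m$, uniform on $(0,1)$, and has a power budget $P_m>0$. The output is
\[
Y_t=\sum_{m=1}^MX^{(m)}_t+Z_t,\qquad X_t^{(m)}=g_t^{(m)}(\Theta_m,Y^{t-1}).
\]
The $Z_t$ are standard normal, and all message points and noise variables are independent. A \emph{scheme} of length $n$ is any choice of measurable functions $g_t^{(m)}$, $t\le n$, with square-integrable inputs. A bar denotes centering given the past, as in $\bar X_t^{(m)}=X_t^{(m)}-E[X_t^{(m)}|Y^{t-1}]$. Put
\[
r_m=\tfrac1nI(\Theta_m;Y^n),\qquad r=\tfrac1nI(\Theta_1,\dots,\Theta_M;Y^n)=\frac1n\sum_{t=1}^n\big(h(Y_t|Y^{t-1})-h_0\big).
\]
Independence of the messages gives $\sum_mr_m\le r$, which is the dependence balance of \cite{HW}.

A \emph{posterior matching scheme} is one of the form
\[
X_t^{(m)}=\alpha\,F^{-1}\circ F_{\Theta_m|Y^{t-1}}(\Theta_m|Y^{t-1}),
\]
where the sign $\alpha$ and the distribution function $F$ may depend arbitrarily on $m$, $t$ and $Y^{t-1}$. Since the noise density is positive, every posterior of $\Theta_m$ has a positive density on $(0,1)$. Hence, up to null sets, these are exactly the schemes in which each $g_t^{(m)}(\cdot,y^{t-1})$ is monotone. They include all linear-feedback codes with one real message point per sender.

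A rate vector is \emph{achievable} by a class of schemes if the class contains a sequence of schemes, of lengths $n\to\infty$, with two properties. First, $\|X^{(m)}\|^2\le P_m+o(1)$. Second, there are decoded intervals of length at most $e^{-nR_m+o(n)}$ that contain $\Theta_m$ with probability tending to one. This covers the definition in \cite{Tr} as well as ordinary block codes. The set of achievable vectors is closed, and \eqref{dp} gives $\liminf r_m\ge R_m$.

A rate vector is \emph{trackable} if there is a constant $\kappa$ such that, for every $n$, some scheme of length $n$ satisfies
\begin{equation}\label{track}
\sum_{s=1}^tE\big(X_s^{(m)}\big)^2\le tP_m,\qquad
E\Var(\Theta_m|Y^t)\le\kappa e^{-2tR_m}
\end{equation}
for all $m$ and $0\le t\le n$. Here the encoders are unrestricted. In control terms, \eqref{track} asks the receiver to keep $M$ scalar plants, with poles $e^{R_m}$ and initial states $\Theta_m$, bounded in mean square. By Chebyshev's inequality these schemes achieve $(R_1,\dots,R_M)$. By the maximum entropy bound they satisfy
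\begin{equation}\label{low}
I(\Theta_m;Y^t)\ge tR_m-\tfrac12\log(2\pi e\kappa),\qquad 0\le t\le n .
\end{equation}

\section{Correlation Inequalities}

\subsection{One sender}

Fix one message point $\Theta$. Let $\cH_0$ be generated by some of the other message points, possibly none, and let $\cH_t=\cH_0\vee\sigma(Y^t)$. Define
\begin{equation}\label{GVN}
G_t=\Gamma(Y_t|\cH_{t-1}),\qquad V_t=\Gamma(\Theta|\cH_{t-1}),\qquad N_t=\Gamma\big(G_t|\cH_{t-1}\vee\sigma(\Theta)\big),
\end{equation}
and $\iota=\frac1nI(\Theta;Y^n|\cH_0)$. Given $\cH_{t-1}$, the variables $G_t$ and $V_t$ are strictly increasing functions of $Y_t$ and $\Theta$ respectively. When $\cH_0$ is trivial, $V_t$ is the unit-power Gaussian posterior matching input. It is defined whichever scheme is actually used.

{\bf Lemma II:} We have $\av{GN}\ge e^{-\iota}$. If $U_t$ is square integrable and determined by $\Theta$ and $\cH_{t-1}$, then
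\[
\av{UG}\le\|U\|\sqrt{1-e^{-2\iota}} .
\]
\begin{IEEEproof}
We have $h(G_t|\Theta,\cH_{t-1})=h_0-I(\Theta;Y_t|\cH_{t-1})$. Lemma I and Jensen's inequality give the first claim. Since $\av{UN}=0$ and $\|G\|=\|N\|=1$, Bessel's inequality gives the second.
\end{IEEEproof}

\subsection{All senders}

Here $\cH_0$ is trivial and $S_t=\sum_m\bar X_t^{(m)}$.

{\bf Lemma III:} Every scheme satisfies $\av{SG}\ge2\sinh r$. If $r\to R>0$ and $\av{SG}\to2\sinh R$, then $\av{|S+Z-e^RG|}\to0$.
\begin{IEEEproof}
Condition on $Y^{t-1}$. Let $f$ and $F$ be the density and distribution function of $S_t+Z_t$. Then $S_t+Z_t=\psi(G_t)$ with $\psi=F^{-1}\circ\Phi$. The function $\mathsf I=\varphi\circ\Phi^{-1}$ is concave, so
\[
f(y)=E\,\mathsf I(\Phi(y-S_t))\le\mathsf I(F(y)).
\]
This says that $\psi'\ge1$, a known property of Gaussian smoothing \cite{BL}. Put $L_t=\log\psi'(G_t)\ge0$. By a change of variables, as in \cite{Ri}, we have $\av L=r$. Gaussian integration by parts, first in $G_t$ and then in $Z_t$, gives
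\[
E[(S_t+Z_t)G_t]=Ee^{L_t},\qquad E[Z_tG_t]=E[Z_t\psi^{-1}(S_t+Z_t)]=Ee^{-L_t}.
\]
Thus $\av{SG}=\av{2\sinh L}\ge2\sinh r$, because $\sinh$ is convex on $[0,\infty)$.

For the second claim, let $k(l)=\sinh l-\sinh R-(l-R)\cosh R$, so that $\av{k(L)}\to0$. On $[0,\infty)$, the function $k$ is positive except at $R$ and grows like $e^l/2$. Hence for each $\epsilon>0$ there is $K_\epsilon$ with $|e^l-e^R|\le\epsilon+K_\epsilon k(l)$. Therefore $\av{|e^L-e^R|}\to0$. The function $g(x)=\psi(x)-e^Rx$ has Gaussian mean zero, so
\[
E|g(G_t)|\le2E|g(G_t)-g(0)|\le2\int|g'(x)|\big(1-\Phi(|x|)\big)dx\le\sqrt{2\pi}\,E|g'(G_t)| .
\]
Averaging over $Y^{t-1}$ and $t$ completes the proof.
\end{IEEEproof}

\section{Necessity of Posterior Matching}

We return to the setting of Section III-A. For $R>0$, put $\beta=e^{-R}$ and $a=\sqrt{1-\beta^2}$. Let $U_t$ be determined by $\Theta$ and $\cH_{t-1}$. We call $U$ \emph{tight at rate $R$} if Lemma II holds with asymptotic equality, in the sense that
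\[
\iota\to R,\qquad\limsup\|U\|\le1,\qquad\av{UG}\to a .
\]

{\bf Theorem I:} Let $U$ be tight at rate $R$, and assume one of the following.
\begin{itemize}
\item[(A)] Given $\cH_{t-1}$, each $U_t$ is a monotone function of $\Theta$.
\item[(B)] There is a constant $\kappa$ such that, for all $n$ and $0\le t\le n$,
\[
E\Var(\Theta|\cH_t)\le\kappa e^{-2tR},\qquad I(\Theta;Y^t|\cH_0)\le tR+\kappa .
\]
\end{itemize}
Then there are $\cH_{t-1}$-measurable signs $\alpha_t$ such that
\begin{equation}\label{rig}
U_t\approx\alpha_tV_t,\qquad V_t\approx a\alpha_tG_t+\beta V_{t+1}.
\end{equation}
Under (A), we may take $\alpha_t$ to be the direction of monotonicity.

\begin{IEEEproof}
\emph{Step 1: the input is asymptotically Gaussian.} By Lemma II and tightness,
\begin{equation}\label{GUN}
\|G-aU-\beta N\|^2=1+a^2\|U\|^2+\beta^2-2a\av{UG}-2\beta\av{GN}\to0 .
\end{equation}
Let $\epsilon_t=E[\,|G_t-aU_t-\beta N_t|\mid\cH_{t-1}]$. Given $\cH_{t-1}$, both $G_t$ and $N_t$ are standard normal, and $N_t$ is independent of $U_t$. Hence, for all real $s$,
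\[
\big|E[e^{isaU_t}|\cH_{t-1}]-e^{-a^2s^2/2}\big|\le|s|e^{\beta^2s^2/2}\epsilon_t .
\]
As $\epsilon_t\to0$ in probability, L\'evy's continuity theorem shows that the conditional law of $U_t$ tends weakly to $\mathcal N(0,1)$, in probability.

Choose a standard normal $W_t$, determined by $(\Theta,\cH_{t-1})$ and independent of $\cH_{t-1}$, such that
\[
U_t=F^{-1}_{U_t|\cH_{t-1}}(\Phi(W_t)).
\]
Under (A), take $W_t=\alpha_tV_t$. In general, let $\Phi(W_t)$ be the conditional quantile of the pair $(U_t,\Theta)$ in lexicographic order. Weak convergence to $\mathcal N(0,1)$ implies pointwise convergence of quantile functions, so $U-W\to0$ in probability. Since $\|U-W\|$ is bounded and $W^2$ is uniformly integrable, $\av{(U-W)W}\to0$. Thus
\begin{equation}\label{UW}
\|U-W\|^2=\|U\|^2-1-2\av{(U-W)W}\to0 .
\end{equation}
Under (A), this proves the first relation in \eqref{rig}. Steps 2 and 3 prove it under (B).

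\emph{Step 2: a nonlinear encoder slows the decay of the error.} Given $\cH_{t-1}$, let $\mathbb P_t$ be the law of $(\Theta,G_t)$, and let $\mathbb Q_t$ be the law of $(\Theta,aW_t+\beta N_t)$. By \eqref{GUN} and \eqref{UW},
\[
\av{D(\mathbb P\|\mathbb Q)}=\iota-R-\frac12+\frac{\|G-aW\|^2}{2\beta^2}\to0 .
\]
By Pinsker's inequality, the average total variation distance also tends to zero.

Let $\xi_t=\beta^{1-t}(\Theta-E[\Theta|\cH_{t-1}])$, so that $E\xi_t^2\le\kappa$. Total variation does not control variances, so we work with the bounded variable $f_t=e^{is\xi_t}$, for a fixed $s>0$. Write its orthogonal decomposition as
\begin{equation}\label{dec}
f_t=E[f_t|\cH_{t-1}]+c_tW_t+s\,\zeta_t,\qquad c_t=E[f_tW_t|\cH_{t-1}],
\end{equation}
and define
\[
w(s)=s^{-2}\big\langle\Var(e^{is\xi_t}|\cH_{t-1})\big\rangle\in[0,\kappa],\qquad d(s)=\|\zeta\|^2 .
\]
Under $\mathbb Q_t$, the output depends on $\Theta$ only through $W_t$, and forms with $W_t$ a Gaussian pair of correlation $a$. Conditional expectation given the output multiplies the $k$th Hermite component by $a^k$, as in Gebelein's inequality \cite{Ge}. So the best estimate of $f_t$ has variance at most $a^2|c_t|^2+a^4s^2E[|\zeta_t|^2|\cH_{t-1}]$. The least mean-square error under $\mathbb Q_t$ is therefore at least
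\[
\beta^2\Var(f_t|\cH_{t-1})+a^2\beta^2s^2E[|\zeta_t|^2|\cH_{t-1}].
\]
Since $|f_t|=1$, the least errors under $\mathbb P_t$ and $\mathbb Q_t$ differ by at most four times the total variation distance. Also, $\beta\xi_{t+1}-\xi_t$ is $\cH_t$-measurable, so $\Var(f_t|\cH_t)=\Var(e^{i\beta s\xi_{t+1}}|\cH_t)$. Averaging over $t$ and dividing by $\beta^2s^2$, we obtain
\[
w(\beta s)\ge w(s)+a^2d(s)-o(1)\qquad\text{for each fixed }s .
\]
Summing over $s=\beta^J,\dots,\beta^{2J-1}$ shows that one of these values has $d(s)\le\kappa/(a^2J)+o(1)$. Letting $J$ grow slowly with $n$, we find $s=s_n\to0$ with $d(s_n)\to0$. We use this $s$ from now on.

\emph{Step 3: the input is asymptotically monotone.} Let $\alpha_t$ be the sign of $\operatorname{Im}c_t$, with $\alpha_t=1$ if it vanishes. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\cH_{t-1}$, and mark functions of $\Theta'$ by primes. By \eqref{dec},
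\[
\frac{\sin s\xi_t-\sin s\xi_t'}{s}=\frac{\operatorname{Im}c_t}{s}(W_t-W_t')+\operatorname{Im}(\zeta_t-\zeta_t').
\]
If $|s\xi_t|,|s\xi_t'|\le1$, the left side has the sign of $\Theta-\Theta'$ and modulus at least $|\xi_t-\xi'_t|/2$. Let $\mathcal D$ be the event $\alpha_t(W_t-W_t')(\Theta-\Theta')\le0$. For $0<\eta<1$, Chebyshev's inequality gives
\[
\mathbb P(\mathcal D)\le2\kappa s^2+8d(s)/\eta^2+\mathbb P(|\xi-\xi'|\le\eta).
\]
By (B), $h(\xi_t|\cH_{t-1})=(t-1)R-I(\Theta;Y^{t-1}|\cH_0)\ge-\kappa$. So the mean divergence of the conditional law of $\xi_t$ from $\mathcal N(0,1)$ is at most $\frac32\kappa+1$. An interval of length $2\eta$ has Gaussian measure at most $\eta$. Hence \eqref{dp} gives
\[
\mathbb P(|\xi-\xi'|\le\eta)\le\frac{2\kappa+2}{\log(1/\eta)} .
\]
Letting $n\to\infty$ and then $\eta\to0$ shows that $\mathbb P(\mathcal D)\to0$.

Given $(\Theta,\cH_{t-1})$, the events $\Theta'<\Theta$ and $\alpha_tW_t'<\alpha_tW_t$ have probabilities $\Phi(V_t)$ and $\Phi(\alpha_tW_t)$. Their symmetric difference lies in $\mathcal D$. Thus $\av{|\Phi(V)-\Phi(\alpha W)|}\to0$. Both $V_t$ and $\alpha_tW_t$ are standard normal, so $V_t\approx\alpha_tW_t$. With \eqref{UW}, this gives $U_t\approx\alpha_tV_t$.

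\emph{Step 4: the recursion.} In both cases we now have $\av{\alpha VG}\to a$. Moreover,
\[
V_{t+1}=\Gamma(V_t|\cH_t),\qquad h(V_t|\cH_t)=h_0-I(\Theta;Y_t|\cH_{t-1}),
\]
so Lemma I gives $\av{V_tV_{t+1}}\ge e^{-\iota}$. Since $V_{t+1}$ is independent of $\alpha_tG_t$,
\[
\|V_t-a\alpha_tG_t-\beta V_{t+1}\|^2=2-2a\av{\alpha VG}-2\beta\av{V_tV_{t+1}}\to0 .
\]
\end{IEEEproof}

\section{Optimality of Posterior Matching for the Gaussian MAC}

\subsection*{Case 1: Two users with arbitrary powers}

For $\rho\in[-1,1]$, put
\[
A_m(\rho)=\tfrac12\log\big(1+P_m(1-\rho^2)\big),\qquad
A(\rho)=\tfrac12\log\big(1+P_1+P_2+2\rho\sqrt{P_1P_2}\big).
\]
Let $\rho^*$ be the unique root of $A_1+A_2=A$ in $(0,1)$. By \cite{Oz}, the Pareto boundary of the capacity region consists of the points
\begin{equation}\label{arc}
R_1=A_1(\rho),\qquad R_2=A(\rho)-A_1(\rho),\qquad0\le\rho\le\rho^*,
\end{equation}
and of the points obtained by exchanging the roles of the senders. The two arcs meet at the sum-capacity point $\rho=\rho^*$, and $\rho=0$ gives the end points.

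{\bf Theorem II:} Let $0<\rho\le\rho^*$. For the point \eqref{arc}, the following are equivalent:
(a) $\rho=\rho^*$;
(b) it is achievable by posterior matching schemes;
(c) it is trackable.

\begin{IEEEproof}
Write $\beta_m=e^{-R_m}$, $a_m=\sqrt{1-\beta_m^2}$, $\sigma=e^{R_1+R_2}$, $\bar\rho=\sqrt{1-\rho^2}$ and $\gamma=\bar\rho^2\sqrt{P_1P_2}-\rho$. Direct expansion gives
\begin{equation}\label{gam}
\gamma^2-\rho^2\sigma^2=e^{2A_1(\rho)+2A_2(\rho)}-e^{2A(\rho)} .
\end{equation}
The right side is positive on $[0,\rho^*)$. By continuity, $\gamma=\rho\sigma$ at $\rho=\rho^*$.

\emph{(a) implies (b) and (c).} This is Ozarow's scheme in the form given in \cite{Tr}. Gaussian posterior matching inputs with correlation $\rho^*$ leave posterior correlation $-\gamma/\sigma=-\rho^*$, so one change of sign restores the correlation. Each such step multiplies the posterior variance of $\Phi^{-1}(\Theta_m)$ by $\beta_m^2$. At the first step, full power would leave a correlation of modulus $\sqrt{P_1P_2/((1+P_1)(1+P_2))}>\gamma/\sigma$. Reducing the first powers makes this modulus exactly $\rho^*$. Since $\Phi$ is Lipschitz, \eqref{track} follows.

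\emph{(b) or (c) implies (a).} Let $\tilde r=\frac1nI(\Theta_1;Y^n|\Theta_2)$. Then
\[
r=\tilde r+r_2,\qquad n(\tilde r-r_1)=I(\Theta_1;\Theta_2|Y^n)\ge0 .
\]
Consider any scheme with $\|X^{(m)}\|^2\le P_m$, and write $\av{\bar X^{(1)}\bar X^{(2)}}=\rho_n\sqrt{P_1P_2}$. The maximum entropy bound gives Ozarow's inequalities
\[
r\le\log\|\bar Y\|\le A(\rho_n),\qquad
\tilde r\le\log\big\|\bar X^{(1)}-\rho_n\sqrt{P_1/P_2}\,\bar X^{(2)}+Z\big\|\le A_1(\rho_n).
\]
Put $\mu=-A'(\rho)/A_1'(\rho)$, which is positive and finite because $\rho>0$. The function $A+\mu A_1$ is strictly concave and has its maximum at $\rho$. Hence
\begin{equation}\label{supp}
(r_2-R_2)+(1+\mu)(\tilde r-R_1)\le0 .
\end{equation}
For the given sequence of schemes, these inequalities hold up to $o(1)$, and $\liminf r_m\ge R_m$. So they are all asymptotic equalities:
\[
r_2\to R_2,\qquad\tilde r\to R_1,\qquad\rho_n\to\rho,\qquad\|\bar X^{(m)}\|^2\to P_m .
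\]
Under (c), apply \eqref{supp} to each prefix and combine it with \eqref{low}. Uniformly in $t$ and $n$, this gives
\begin{equation}\label{bdd}
I(\Theta_2;Y^t)=tR_2+O(1),\quad I(\Theta_1;Y^t|\Theta_2)=tR_1+O(1),\quad I(\Theta_1;\Theta_2|Y^t)=O(1).
\end{equation}

Let $U^{(m)}=\bar X^{(m)}/\sqrt{P_m}$ and $\tilde U=(U^{(1)}-\rho U^{(2)})/\bar\rho$. Then $\|\tilde U\|\to1$, and
\[
\bar Y=\sigma a_2U^{(2)}+\tilde Y,\qquad\tilde Y=(a_1/\beta_1)\tilde U+Z,
\]
because $\sigma a_2=\sqrt{P_2}+\rho\sqrt{P_1}$ and $a_1/\beta_1=\bar\rho\sqrt{P_1}$. Define $G,V$ by \eqref{GVN} for $\Theta_2$ with trivial $\cH_0$. Define $\tilde G,\tilde V$ by \eqref{GVN} for $\Theta_1$ with $\cH_0=\sigma(\Theta_2)$. Lemma I gives $\av{\bar YG}\ge e^r$ and $\av{\tilde Y\tilde G}\ge e^{\tilde r}$, while $\|\bar Y\|\to\sigma$ and $\|\tilde Y\|\to1/\beta_1$. Hence $\bar Y\approx\sigma G$ and $\beta_1\tilde Y\approx\tilde G$, that is,
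\[
G\approx a_2U^{(2)}+\beta_2\tilde G,\qquad\tilde G\approx a_1\tilde U+\beta_1Z .
\]
So $U^{(2)}$ is tight at rate $R_2$, and $\tilde U$ is tight at rate $R_1$. Both satisfy (A) under (b), and both satisfy (B) under (c). Theorem I provides signs $\alpha_t$ and $\tilde\alpha_t$ with
\begin{align*}
U_t^{(2)}&\approx\alpha_tV_t\approx a_2G_t+\beta_2\alpha_tV_{t+1},\\
\tilde U_t&\approx\tilde\alpha_t\tilde V_t\approx a_1\tilde G_t+\beta_1\tilde\alpha_t\tilde V_{t+1}.
\end{align*}
It follows that $\tilde G_t\approx\beta_2G_t-a_2\alpha_tV_{t+1}$. Put
\[
c=\rho a_2+\bar\rho a_1\beta_2,\qquad\tau=\bar\rho a_1a_2-\rho\beta_2=\beta_1\gamma/\sigma .
\]
Substituting into $U^{(1)}=\rho U^{(2)}+\bar\rho\tilde U$ at times $t$ and $t+1$, for $t<n$, gives
\begin{equation}\label{two}
\begin{aligned}
\tilde\alpha_t\big(U_t^{(1)}-cG_t\big)&\approx-\tau\,\alpha_t\tilde\alpha_tV_{t+1}+\bar\rho\beta_1\tilde V_{t+1},\\
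\beta_1\tilde\alpha_{t+1}U^{(1)}_{t+1}&\approx\rho\beta_1\,\alpha_{t+1}\tilde\alpha_{t+1}V_{t+1}+\bar\rho\beta_1\tilde V_{t+1}.
\end{aligned}
\end{equation}
Given $Y^t$, the variables $V_{t+1}$ and $\tilde V_{t+1}$ are independent and standard normal. Suppose that $\rho<\rho^*$. Then $|\tau|>\rho\beta_1$ by \eqref{gam}.

Under (b), all signs in \eqref{two} are determined by $Y^t$, and both left sides are nondecreasing functions of $\Theta_1$. Draw two independent samples of $(\Theta_1,\Theta_2)$ given $Y^t$. The differences of the two left sides between these samples have a nonnegative product. The right sides are nonproportional linear forms in a standard Gaussian pair. So the product of their differences is below $-\epsilon$ with probability at least $\epsilon$, for some fixed $\epsilon>0$. This contradicts \eqref{two}.

Under (c), subtract the two lines of \eqref{two}. This removes $\tilde V_{t+1}$ and leaves $V_{t+1}$ with a coefficient of modulus at least $|\tau|-\rho\beta_1$. There are four possible values of $(\tilde\alpha_t,\tilde\alpha_{t+1})$. Hence, for each $\eta>0$ and with probability tending to one, $V_{t+1}$ is within $\eta$ of one of four numbers determined by $(\Theta_1,Y^t)$. If $\Theta_1$ and $\Theta_2$ were independent given $Y^t$, this event would have probability at most $4\eta$. By \eqref{dp}, $\frac1n\sum_tI(\Theta_1;\Theta_2|Y^t)\to\infty$. This contradicts \eqref{bdd}.
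\end{IEEEproof}

\subsection*{Case 2: $M$ users with equal powers}

Let $P_1=\dots=P_M=P$, and let $C$ be the positive root of
\begin{equation}\label{C}
2\sinh C=M\sqrt{P\,(1-e^{-2C/M})} .
\end{equation}
It is unique, because the left side is convex and the right side is concave with infinite slope at zero. With $e^{2C}=1+MP\lambda$, equation \eqref{C} becomes $(1+MP\lambda)^{M-1}=(1+P\lambda(M-\lambda))^M$. So $C$ is the feedback sum capacity \cite{Kr,SGK}.

We need a deterministic inequality for sequences of signs. It is a discounted relative of the Welch bound \cite{We}.

{\bf Lemma IV:} Let $0<x<1$ and $q=x^M/(1-x^M)$. There are constants $\delta>0$ and $K$, depending only on $x$ and $M$, such that all $\alpha_1,\dots,\alpha_n\in\{\pm1\}^M$ satisfy
\[
\Sigma:=\sum_{1\le t<s\le n}x^{s-t}\Big(\frac{\alpha_t^T\alpha_s}{M}\Big)^2\ge nq+\delta B-K .
\]
Here $B$ is the number of $t\le n-M+1$ for which $[\alpha_t\ \cdots\ \alpha_{t+M-1}]$ is not a Hadamard matrix.
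\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

{\bf Theorem III:} For $M\ge1$ senders with a common power $P>0$, the following are equivalent:
\begin{itemize}
\item[(a)] a Hadamard matrix of order $M$ exists;
\item[(b)] some rate vector with sum $C$ is achievable by posterior matching schemes;
\item[(c)] some rate vector with sum $C$ is trackable.
\end{itemize}
Moreover, every sequence of schemes that witnesses (b) or (c) satisfies
\begin{equation}\label{uniq}
X_t^{(m)}\approx\alpha_t^{(m)}\sqrt P\;\Phi^{-1}\circ F_{\Theta_m|Y^{t-1}}(\Theta_m|Y^{t-1})
\end{equation}
for some sign vectors $\alpha_t$ determined by $Y^{t-1}$. The expected fraction of times $t$ at which $[\alpha_t\ \cdots\ \alpha_{t+M-1}]$ is a Hadamard matrix tends to one.

\begin{IEEEproof}
Appendix B shows that the scheme of \cite{Tr} satisfies \eqref{track} with $R_m=C/M$. So (a) implies (b) and (c).

For the converse, take $\cH_0$ trivial. Lemmas II and III show that any scheme with $\|X^{(m)}\|^2\le P$ satisfies
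\begin{equation}\label{chain}
\begin{aligned}
2\sinh\Big(\sum_mr_m\Big)\le2\sinh r\le\sum_m\av{\bar X^{(m)}G}
&\le\sum_m\|\bar X^{(m)}\|\sqrt{1-e^{-2r_m}}\\
&\le M\sqrt{P\big(1-e^{-2\sum_mr_m/M}\big)} .
\end{aligned}
\end{equation}
The last step uses the strict concavity of $u\mapsto\sqrt{1-e^{-2u}}$. In particular, $\sum_mr_m\le C$.

For a sequence as in (b) or (c), the chain \eqref{chain} holds with $P+o(1)$ in place of $P$, and $\liminf r_m\ge R_m$. So all of its steps are asymptotic equalities. Hence
\[
r_m\to R_m=C/M,\qquad r\to C,\qquad\|\bar X^{(m)}\|^2\to P,\qquad\av{SG}\to2\sinh C,
\]
and each $\bar X^{(m)}/\sqrt P$ is tight at rate $C/M$. The power constraint also gives $X^{(m)}\approx\bar X^{(m)}$.

Under (b), condition (A) of Theorem I holds. Under (c), applying \eqref{chain} to each prefix gives $\sum_mI(\Theta_m;Y^t)\le tC$. Together with \eqref{low} for the other senders, this yields $I(\Theta_m;Y^t)\le tC/M+O(1)$, so (B) holds. In either case Theorem I gives \eqref{uniq}.

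Now let $V_t$ be the vector with entries $\Gamma(\Theta_m|Y^{t-1})$, and put $\beta=e^{-C/M}$, $a=\sqrt{1-\beta^2}$ and $x=\beta^2$. By \eqref{rig}, the error $\epsilon_t=V_t-a\alpha_tG_t-\beta V_{t+1}$ satisfies $\|\epsilon\|\to0$. Iterating forward in time,
\[
V_t=a\sum_{s=t}^n\beta^{s-t}\alpha_sG_s+\sum_{s=t}^n\beta^{s-t}\epsilon_s+\beta^{n+1-t}V_{n+1}.
\]
The second term has norm at most $\|\epsilon\|/(1-\beta)$, and the third has norm $O(n^{-1/2})$. Therefore
\[
S_t\approx\sqrt P\,\alpha_t^TV_t\approx a\sqrt P\sum_{s=t}^n\beta^{s-t}(\alpha_t^T\alpha_s)G_s .
\]
The summands are orthogonal, because $\alpha_t^T\alpha_s$ is determined by $Y^{s-1}$ and $G_s$ is independent of $Y^{s-1}$. By \eqref{C}, $Ma\sqrt P=2\sinh C$. With $\Sigma$ as in Lemma IV, we obtain
\begin{equation}\label{S1}
\|S\|^2=(2\sinh C)^2\big(1+\tfrac1nE\Sigma\big)+o(1).
\end{equation}

On the other hand, Lemma III shows that $\av{|\sqrt P\,\alpha^TV+Z-e^CG|}\to0$. This variable has bounded fourth moment, so it also tends to zero in mean square. Thus $\|S+Z\|\to e^C$. Since $q=1/(e^{2C}-1)$,
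\begin{equation}\label{S2}
\|S\|^2\to e^{2C}-1=(2\sinh C)^2(1+q).
\end{equation}
Comparing \eqref{S1} and \eqref{S2} gives $E\Sigma/n\to q$. Lemma IV holds for every realization of the signs, so $EB/n\to0$. In particular, a Hadamard matrix of order $M$ exists.
\end{IEEEproof}

\emph{Remark (strict loss):} Suppose that no Hadamard matrix of order $M$ exists, as for $M=3,5,6,7$. The set of rates achievable by posterior matching is compact, so its largest sum rate is strictly below $C$. For unrestricted encoders, every $\kappa$ has a $\delta>0$ such that no scheme satisfies \eqref{track} for all $t$ with $R_m=C/M-\delta$. Otherwise, taking $\delta=1/n$ and stopping at time $n$ would give (c) with constant $e^2\kappa$.

\emph{Remark (many senders):} The loss in sum rate is small for large $M$. Write \eqref{C} as $H_M(C_M)=\sqrt P$, where $H_M(c)=2\sinh c/(M\sqrt{1-e^{-2c/M}})$. We have $(\log H_M)'\ge\coth c-1/(2c)\ge\frac12$, and $H_{M'}\le(M/M')H_M$ for $M'\le M$. So if $M'$ is a Hadamard order, silencing $M-M'$ senders loses at most $2\log(M/M')$. Paley's construction and the prime number theorem for primes $p\equiv3\pmod4$ allow $M/M'\to1$.

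\section{Conclusion}

On the real Gaussian MAC, posterior matching does not have the general optimality that it has on point-to-point channels. With equal powers, it reaches the sum capacity exactly at Hadamard orders. With two senders, it misses every point of the Pareto boundary strictly between an end point and the sum-capacity point. The same restrictions bind every code that keeps the mean-square error optimal up to a constant at all times, under a prefix power constraint. At the symmetric sum capacity, every such code is asymptotically a posterior matching scheme.

Our proofs do not give an explicit lower bound on the loss. Nonmonotone variants of posterior matching, such as those in \cite{SF,LE}, are covered by statement (c) of each theorem but not by statement (b). We have not treated three or more senders with unequal powers.

\appendices
\section{Proof of Lemma IV}

Let $u_t=\alpha_t/\sqrt M$ and $\Lambda=1/(1-x)$, and let $|\cdot|$ be the Euclidean norm. Define positive definite matrices by
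\[
J_1=I,\qquad J_{t+1}=x(J_t+u_tu_t^T).
\]
By induction, $J_t\preceq\Lambda I$. Put $b_t=u_t^TJ_tu_t$ and $c_t=1/(u_t^TJ_t^{-1}u_t)$, so that $0<c_t\le\Lambda$. Unrolling the recursion gives
\begin{equation}\label{a1}
\sum_{t=1}^nb_t\le\Sigma+\Lambda .
\end{equation}
We also have
\begin{equation}\label{a2}
b_t-c_t=(J_tu_t-c_tu_t)^TJ_t^{-1}(J_tu_t-c_tu_t)\ge|J_tu_t-c_tu_t|^2/\Lambda .
\end{equation}
Let $\ell(c)=\log(1+1/c)$, so that $\ell(q)=-M\log x$. The identity $\det J_{t+1}=x^M(1+1/c_t)\det J_t$ gives
\[
\sum_{t=1}^n\big(\ell(c_t)-\ell(q)\big)=\log\det J_{n+1}\le M\log\Lambda .
\]
The function $\ell$ is decreasing and strongly convex on $(0,\Lambda]$, and this interval contains $q$. So there are $k_1,k_2>0$ such that $\ell(c)-\ell(q)\ge-k_1(c-q)+k_2(c-q)^2$ on it. Therefore
\[
k_1\sum_t(c_t-q)\ge k_2\sum_t(c_t-q)^2-M\log\Lambda .
\]
Combining this with \eqref{a1} and \eqref{a2}, we find $k_3>0$ and $K$, depending only on $x$ and $M$, with
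\begin{equation}\label{a3}
\Sigma-nq\ge k_3\sum_{t=1}^n|J_tu_t-qu_t|^2-K .
\end{equation}

Let $\epsilon=q(1-x)/(3M)$, and suppose that $|J_su_s-qu_s|\le\epsilon$ for all $t\le s\le t+M-1$. We show by induction on $s$ that these $M$ vectors are orthogonal. Assume that $u_t,\dots,u_{s-1}$ are orthogonal, and let $t\le j<s$. Then
\[
J_su_j=x^{s-j}(J_ju_j+u_j).
\]
This vector is within $\epsilon$ of $\nu u_j$, where $\nu=x^{s-j}(1+q)=x^{s-j-M}q\ge q/x$. Evaluating $u_s^TJ_su_j$ from both sides gives
\[
(\nu-q)\,|u_s^Tu_j|\le2\epsilon .
\]
Since $\nu-q\ge q(1-x)$, we get $|u_s^Tu_j|\le2/(3M)$. This inner product is a multiple of $1/M$, so it is zero.

Thus every window counted by $B$ contains an index $s$ with $|J_su_s-qu_s|>\epsilon$. Each index lies in at most $M$ windows. So \eqref{a3} proves the lemma with $\delta=k_3\epsilon^2/M$.\hfill$\blacksquare$

\section{The Hadamard Scheme Without Forcing}

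Let $\alpha_t$ cycle through the columns of a Hadamard matrix, and let \eqref{uniq} hold with equality. Every input then has power exactly $P$. In \cite{Kr,Tr}, the first powers are altered to force the covariance recursion to its fixed point, and convergence of the unaltered recursion is left unproved. We show that the unaltered scheme satisfies \eqref{track} and that its recursion converges.

Let $H$ denote the harmonic mean of $M$ numbers, and define
\[
p_1=\dots=p_M=1,\qquad p_{t+M}=p_t+MP\,H(p_t,\dots,p_{t+M-1}).
\]
We claim that, given $Y^{t-1}$, the vector $(\Phi^{-1}(\Theta_m))_m$ is Gaussian, and that its precision matrix has eigenvalue $p_{t+j}$ on $\alpha_{t+j}$ for $0\le j<M$. This holds at $t=1$. If it holds at time $t$, then every coordinate has variance $v_t=1/H(p_t,\dots,p_{t+M-1})$. The next observation adds $(P/v_t)\alpha_t\alpha_t^T$ to the precision matrix, which gives the claim at time $t+1$.

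Put $x=e^{-2C/M}$ and $z_t=x^tp_t$. Then $z_{t+M}=\Psi(z_t,\dots,z_{t+M-1})$, where
\[
\Psi(y_1,\dots,y_M)=x^M\big(y_1+MP\,H(y_1,x^{-1}y_2,\dots,x^{1-M}y_M)\big).
\]
This function is homogeneous of degree one and has positive partial derivatives. Equation \eqref{C} reads $M^2P(1-x)=(1-x^M)^2/x^M$, which gives $\Psi(1,\dots,1)=1$. Hence $\Psi(y)$ lies between $\min y$ and $\max y$, and all $z_t$ lie in $[x^M,1]$. It follows that $v_t\le x^{t-M}$. Since $\Phi$ is $1$-Lipschitz,
\[
E\Var(\Theta_m|Y^t)\le v_{t+1}\le e^{2C}e^{-2tC/M},
\]
which proves \eqref{track}.

For convergence, let $c>0$ be a lower bound for the partial derivatives of $\Psi$ on $[x^M,1]^M$. Then $\Psi(y)\ge\min y+c(\max y-\min y)$ on this cube. Let $\underline z_t$ and $\overline z_t$ be the minimum and maximum of $z_t,\dots,z_{t+M-1}$, and let $\omega_t=\overline z_t-\underline z_t$. The minima are nondecreasing and the maxima are nonincreasing. So each of $z_{t+M},\dots,z_{t+2M-1}$ is at least $\underline z_t+c\,\omega_{t+M}$, and therefore
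\[
\omega_{t+M}\le\omega_t/(1+c).
\]
Thus $z_t$ converges geometrically to a positive limit. The eigenvalue $\lambda_t^{(1)}=1/(p_tv_t)$ in recursion (36) of \cite{Tr} consequently converges geometrically to $\lambda^*=M(1-x)/(1-x^M)$, which satisfies $1+MP\lambda^*=e^{2C}$.\hfill$\blacksquare$

\end{document}
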